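# A Short Proof of the Gaussian Approximation for High Dimensional Spectral Estimates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang and Zhang proved a Gaussian approximation for the maximum deviation of Welch's spectral density estimate from its mean, taken over all entries and all Fourier frequencies in $(0,\pi)$. Their theorem concerns centered causal stationary processes with geometrically decaying functional dependence, dependence adjusted moments growing polynomially in their order, and nondegenerate spectra. We give a short proof, both for the real and imaginary parts and for the modulus. One coupling makes the blocks independent without changing their law, and one interpolation reaches the Gaussian target. Apart from textbook facts, we quote only Rosenthal's inequality for independent variables. Under the same dependence and moment conditions, the proof gives a smaller error bound, and the only nondegeneracy it needs is a lower bound on the largest marginal spectrum at each frequency.**

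***Index Terms*—Coupling, exchangeable pairs, Gaussian approximation, high dimensional time series, spectral density.**

## I. Introduction

Frequency domain analysis of many time series involves a large number of cross-spectra at a large number of frequencies. Simultaneous tests and confidence bands for them require the distribution of the largest estimation error.

Consider a centered stationary process in $\mathbb R^p$,
$$X_t=(X_{t1},\dots,X_{tp})^\top=G(\varepsilon_t,\varepsilon_{t-1},\dots),$$
with $G$ measurable and the $\varepsilon_t$ i.i.d. Write $\Gamma(k)=\mathbb EX_kX_0^\top$ and $F(\theta)=(2\pi)^{-1}\sum_k\Gamma(k)e^{-\iota k\theta}$, where $\iota=\sqrt{-1}$. Divide $T=nB$ observations into $n$ blocks of even length $B\ge4$. Welch's estimate [2] is
$$\widehat F_{ij}(\theta)=\frac1n\sum_{r=1}^nY_{ri}(\theta)\overline{Y_{rj}(\theta)},\qquad Y_{rj}(\theta)=\frac1{\sqrt{2\pi B}}\sum_{t=(r-1)B+1}^{rB}X_{tj}e^{-\iota t\theta}.\tag{1}$$

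Maximum deviations of spectral estimates were studied in fixed dimension in [3], [4], and for high-dimensional mixing processes in [5]. For the estimate (1), Zhang and Zhang [1, Theorem 4] obtained a Gaussian approximation whose error depends logarithmically on $p$. Their proof passes to an $m$-dependent process and then trims each block. Each step needs its own tail inequality and covariance calculation, which draw on the quadratic form bounds of [6]. The proof then invokes the high-dimensional central limit theorem of [7], a Gaussian comparison from [8], Nazarov's inequality [9] and, for the modulus, the theory of sparsely convex sets in [7].

This paper gives a shorter proof that assumes none of those results. It rests on three observations.

1. Giving each block its own independent past makes the blocks i.i.d. and preserves their law. There is no truncation lag to choose and nothing to trim. The same coupling yields the moment and cumulant bounds.
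2. One interpolation compares the independent blocks directly with the limiting Gaussian vector. It needs anti-concentration only for the maximum of that vector.
3. This anti-concentration survives degenerate coordinates. Both statistics of [1] can therefore be treated as maxima over roots of unity.

The individual devices have precedents. The block coupling appears in Mies and Steland [10]. Summing Rosenthal bounds over lags follows [11], and the largest-gap bound for cumulants follows [12]. The smooth maximum and the self-bounding interpolation come from [7], [8]. The cancellation of third-order terms by exchangeability is used by Fang and Koike [13] and Imai and Koike [14]; these works and [15], which has the rate $n^{-1/4}$, are the closest to Lemma 7. Lemma 6 is a weaker form of a bound of Vijaykumar [16], proved here by the monotonicity argument of [9], [17]. Our contribution is to combine these ideas into a short, complete proof. We do not claim an optimal rate: much longer arguments give the order $n^{-1/2}$ over rectangles for sums with standardized coordinates [18], [19].

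Section II states the result and Section III proves it. Section IV concludes, and the Appendix proves the five lemmas used.

We write $\|U\|_\nu=(\mathbb E|U|^\nu)^{1/\nu}$ and $\mathbb E_0U=U-\mathbb EU$. The largest modulus of an entry of a vector or matrix is $|\cdot|_\infty$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Constants $C$ are absolute, while those in $\lesssim$ and $O(\cdot)$ depend only on the parameters $\alpha,\rho,c_1$ below. For real vectors put
$$m(z)=\max_uz_u,\qquad \operatorname{dist}(U,V)=\sup_x|\mathbb P(m(U)\le x)-\mathbb P(m(V)\le x)|.$$

## II. Gaussian Approximation of Spectral Estimate

Let $X'_{tj}$ be $X_{tj}$ with $\varepsilon_0$ replaced by an independent copy. The functional dependence measure [20] is $\delta_{t,\nu,j}=\|X_{tj}-X_{tj}'\|_\nu$. We use the frequencies $\Theta=\{2\pi k/B:1\le k\le B/2-1\}$.

**Assumption 1.** *There are $\alpha\ge0$, $\rho\in(0,1)$ and $K<\infty$ such that $\sum_{t\ge k}\delta_{t,\nu,j}\le K\nu^\alpha\rho^k$ for all $k\ge0$, $\nu\ge2$ and $j\le p$.*

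**Assumption 2.** *There is $c_1>0$ such that $\max_iF_{ii}(\theta)\ge c_1$ for every $\theta\in\Theta$.*

Assumption 1 is that of [1], where the smallest $K$ is written $\|X_\cdot\|_{\psi_\alpha}$. Assumption 2 is weaker than its counterpart there, which bounds every $F_{ii}$ from below. The third assumption of [1], a lower bound on $F_{ii}F_{jj}-|\operatorname{Re}F_{ij}^2|$ for $i\ne j$, is not needed.

Let $Z(\theta)$, $\theta\in\Theta$, be independent centered Gaussian Hermitian matrices with
$$\mathbb EZ_{ij}(\theta)Z_{hl}(\theta)=F_{il}(\theta)F_{hj}(\theta).\tag{2}$$
Their real and imaginary parts form the vector $\boldsymbol Z$ of [1, (18)], and the moduli of their entries form $\tilde{\boldsymbol Z}$. (Transposing the convention for $\Gamma$ conjugates $F$ and $Z$, which changes neither maximum.) The two statistics are
$$\boldsymbol F=\sqrt n\max_{\theta\in\Theta,\,i,j}\max\big\{|\operatorname{Re}\mathbb E_0\widehat F_{ij}(\theta)|,|\operatorname{Im}\mathbb E_0\widehat F_{ij}(\theta)|\big\},\qquad\tilde{\boldsymbol F}=\sqrt n\max_{\theta\in\Theta}|\mathbb E_0\widehat F(\theta)|_\infty,$$
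and their approximation errors are
$$d_{T,B,p}=\sup_x|\mathbb P(\boldsymbol F\le x)-\mathbb P(|\boldsymbol Z|_\infty\le x)|,\qquad\tilde d_{T,B,p}=\sup_x|\mathbb P(\tilde{\boldsymbol F}\le x)-\mathbb P(|\tilde{\boldsymbol Z}|_\infty\le x)|.$$

**Theorem 1.** *Under Assumptions 1 and 2, with $\kappa=\max\{3,2\alpha+1\}$,*
$$d_{T,B,p}+\tilde d_{T,B,p}\lesssim K^2\Big[\Big(\frac{B\log^7(Bp)}T\Big)^{1/4}+\Big(\frac{\log^\kappa(Bp)}B\Big)^{1/2}\Big].$$

Theorem 4 of [1] is contained in the following consequence.

**Corollary 2.** *Under Assumptions 1 and 2, with $\kappa_1=\max\{7,2\alpha+6\}$ and $\kappa_2=4\alpha+4$,*
$$d_{T,B,p}+\tilde d_{T,B,p}\lesssim K^2\Big[\Big(\frac{B\log^{\kappa_1}(Tp)}T\Big)^{1/6}+\Big(\frac{\log^{\kappa_2}(Bp)}B\Big)^{1/2}+\Big(\frac{\log^5(Bp)}B\Big)^{1/6}\Big].$$

**Remark 1.** *The proof also supplies two steps that appear incomplete in [1]. First, inserting (81) into (80) of that paper gives the exponent $\max\{7,4\alpha+5\}$, which exceeds $\kappa_1$ when $\alpha>1/2$. Lemma 4(i) below removes $\alpha$ from this exponent. Second, anti-concentration for the modulus is inferred there from $|\boldsymbol Z|_\infty\le|\tilde{\boldsymbol Z}|_\infty\le\sqrt2|\boldsymbol Z|_\infty$, which does not by itself control short intervals. The assumptions of [1] even allow $Z_{ij}$ to lie on a line, for example when $F_{ii}=F_{jj}=1$ and $F_{ij}=e^{\iota\pi/4}$. Lemma 6 covers this case.*

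## III. Proofs

### A. Restarting the Process

For each $s\in\mathbb Z$, take a new independent copy $(\varepsilon^s_t)_t$ of the innovation sequence. Define the process restarted at $s$ by
$$X_t^{[s]}=G(\varepsilon_t,\dots,\varepsilon_{s+1},\varepsilon_s^s,\varepsilon_{s-1}^s,\dots),\qquad t>s.$$
It has the law of $(X_t)_{t>s}$ and is independent of $(X_t)_{t\le s}$. For $\nu\ge2$,
$$\|X_{tj}\|_\nu\le K\nu^\alpha,\qquad\|X_{tj}-X_{tj}^{[s]}\|_\nu\le2K\nu^\alpha\rho^{t-s}.\tag{3}$$
Indeed, the martingale $E_k=\mathbb E(X_{tj}\mid\varepsilon_t,\dots,\varepsilon_{t-k+1})$ starts at $E_0=0$ and converges to $X_{tj}$. Jensen's inequality gives $\|E_{k+1}-E_k\|_\nu\le\delta_{k,\nu,j}$, so $\|X_{tj}-E_k\|_\nu\le K\nu^\alpha\rho^k$. Now (3) follows because $X_{tj}^{[s]}-E_{t-s}$ has the law of $X_{tj}-E_{t-s}$.

Since $\Gamma_{ij}(k)=\mathbb E[(X_{ki}-X_{ki}^{[0]})X_{0j}]$ for $k\ge1$, we obtain
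$$|\Gamma(k)|_\infty\lesssim K^2\rho^{|k|},\qquad|F(\theta)|_\infty\lesssim K^2.\tag{4}$$
In particular, Assumption 2 forces $K\gtrsim1$.

Let $\widehat F^*$ be the estimate (1) with its $r$th block computed from $X^{[(r-1)B]}$. Its $n$ summands are i.i.d., and each has the law of the corresponding summand of $\widehat F$.

### B. Proofs of Results in Section II

*Proof of Theorem 1.* Put $q=14\log(Bp)$ and $\mathcal R=K^2\{(q^7/n)^{1/4}+(q^\kappa/B)^{1/2}\}$. We show that both errors are $O(\mathcal R)$. As $K\gtrsim1$, we may assume
$$q\ge14,\qquad n\ge q^7,\qquad B\ge q^\kappa.\tag{5}$$
Note also that $e^{-q}\le1/B\lesssim\mathcal R$.

Take $H\in\{4,B\}$. Let $u=(\theta,i,j,\zeta)$ range over $\theta\in\Theta$, $i,j\le p$ and the $H$th roots of unity $\zeta$. There are at most $(Bp)^2\le e^q$ such indices. Define
$$W_u=\sqrt n\operatorname{Re}\big(\zeta\,\mathbb E_0\widehat F_{ij}(\theta)\big),\quad S_u=\sqrt n\operatorname{Re}\big(\zeta\,\mathbb E_0\widehat F^*_{ij}(\theta)\big),\quad V_u=\operatorname{Re}\big(\zeta Z_{ij}(\theta)\big).$$

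For each $\theta$, some $Z_{ii}(\theta)$ has standard deviation $F_{ii}(\theta)\ge c_1$. Independence across frequencies gives $\mathbb P(m(V)\le c_1)\le\Phi(1)^{B/2-1}\lesssim1/B$. Applying Lemma 6 at points $x\ge c_1$, we get
$$\omega(\eta):=\sup_x\mathbb P(x<m(V)\le x+\eta)\lesssim q\eta+1/B.\tag{6}$$

Write $S=n^{-1/2}\sum_r\xi_r$, with one centered i.i.d. term for each block. Lemma 4(i) and Hölder's inequality give $\|\xi_{1u}\|_\nu\lesssim K^2\nu$ for $2\le\nu\le4q$. For a Hermitian matrix $A$ we have $2\operatorname{Re}(\zeta A_{ij})=\zeta A_{ij}+\bar\zeta A_{ji}$. Hence Lemma 5 and (2) give $|\operatorname{Cov}\xi_1-\operatorname{Cov}V|_\infty\lesssim K^4/B$. By Lemma 7 and (6),
$$\operatorname{dist}(S,V)\lesssim qK^2\big\{(q^3/n)^{1/4}+(q/B)^{1/2}\big\}+1/B\lesssim\mathcal R.$$

By Lemma 4(ii), Markov's inequality and a union bound, $\mathbb P(|W-S|_\infty>\eta)\le e^{-q}$ for some $\eta\lesssim K^2q^{\kappa/2-1}/\sqrt B$. Therefore
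$$\operatorname{dist}(W,V)\le\operatorname{dist}(S,V)+\omega(\eta)+e^{-q}\lesssim\mathcal R.$$

For $H=4$ we have $m(W)=\boldsymbol F$ and $m(V)=|\boldsymbol Z|_\infty$, so $d_{T,B,p}\lesssim\mathcal R$.

For $H=B$, put $\gamma=\cos(\pi/B)$. Then $\gamma\tilde{\boldsymbol F}\le m(W)\le\tilde{\boldsymbol F}$ and $\gamma|\tilde{\boldsymbol Z}|_\infty\le m(V)\le|\tilde{\boldsymbol Z}|_\infty$. By right continuity it suffices to compare the distribution functions at $x>0$. Lemma 6 yields
$$\tilde d_{T,B,p}\le\operatorname{dist}(W,V)+\sup_{x>0}\mathbb P(\gamma x<m(V)\le x)\lesssim\mathcal R+q/B^2+e^{-q}\lesssim\mathcal R.\qquad\square$$

*Proof of Corollary 2.* If $B\log^7(Bp)>T$, the claim is trivial because $K\gtrsim1$. Otherwise the exponent $1/4$ in Theorem 1 may be lowered to $1/6$. It remains to note that $7\le\kappa_1$, $\kappa\le\kappa_2$ and $1<\log(Bp)\le\log(Tp)$. $\square$

## IV. Conclusion

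Welch's estimate is already an average over blocks, so restarting the process at the block boundaries removes the serial dependence in one step. An interpolation that tolerates degenerate coordinates then handles both maximum deviations. Under Assumptions 1 and 2, this recovers the Gaussian approximation of [1] with a smaller error bound.

## V. Appendix

We quote Rosenthal's inequality with the constants of Pinelis [21, Theorem 4.1]. If $U_1,\dots,U_N$ are independent and centered, and $\nu\ge2$, then
$$\Big\|\sum_{r=1}^NU_r\Big\|_\nu\le C\Big(\sqrt{\nu N}\max_r\|U_r\|_2+\nu N^{1/\nu}\max_r\|U_r\|_\nu\Big).\tag{7}$$
It extends to complex variables by taking real and imaginary parts.

### A. Lemmas for Moments and Covariance of Spectral Estimates

Assumption 1 is in force throughout this subsection.

**Lemma 3.** *Fix a block length $b\ge1$ and $\nu\ge2$. For $r\le N$, let $U_r$ be an integrable function of $(X_t)_{(r-1)b<t\le rb}$. For $k\ge1$, let $U_{r,k}$ be the same function of $X^{[(r-k)b]}$. Suppose $\|U_r-U_{r,k}\|_\mu\le a_\mu\rho^k$ for all $r,k$ and $\mu\in\{2,\nu\}$. Then*
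$$\Big\|\sum_{r=1}^N(U_r-U_{r,1})\Big\|_\nu\lesssim\sqrt{\nu N}\,a_2+\nu N^{1/\nu}a_\nu.$$

*Proof.* In $L^\nu$ we have $U_r-U_{r,1}=\sum_{k\ge1}(U_{r,k+1}-U_{r,k})$. The $k$th term is centered and has $L^\mu$ norm at most $2a_\mu\rho^k$. It depends only on the innovations in blocks $r-k,\dots,r$ and on the two copies used to restart at $(r-k)b$ and $(r-k-1)b$. For fixed $k$, these terms are therefore independent as $r$ runs through a residue class modulo $k+1$. Apply (7) to each class, and use $\sum_k(k+1)\rho^k<\infty$. $\square$

**Lemma 4.** *Under (5), for all $r,i,j$ and $\theta$:*

*(i) $\|Y_{rj}(\theta)\|_\nu\lesssim K\sqrt\nu$ for $2\le\nu\le8q$;*

*(ii) $\sqrt n\,\|\widehat F_{ij}(\theta)-\widehat F^*_{ij}(\theta)\|_q\lesssim K^2q^{\kappa/2-1}/\sqrt B$.*

*Proof.* (i) By (3), Lemma 3 applies with $b=1$, $N=B$, $U_t=X_{tj}e^{-\iota t\theta}$ and $a_\mu=2K\mu^\alpha$. The $U_{t,1}$ are independent and centered, so (7) bounds their sum. Together with stationarity, these two bounds give
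$$\|Y_{rj}(\theta)\|_\nu\lesssim K\sqrt\nu\,\big(1+\nu^{\alpha+1/2}B^{1/\nu-1/2}\big).$$
Since $B\ge(\nu/8)^{2\alpha+1}$, the last term in the parentheses is at most $8^{\alpha+1/2}\nu^{(2\alpha+1)/\nu}\lesssim1$.

(ii) Let $\mu\in\{2,q\}$. By (3), restarting at $(r-k)B$ changes $Y_{rj}(\theta)$ in $L^{2\mu}$ by at most
$$\frac{2K(2\mu)^\alpha}{\sqrt{2\pi B}}\sum_{l\ge1}\rho^{(k-1)B+l}\lesssim\frac{K\mu^\alpha\rho^k}{\sqrt B}.$$
By (i) and Hölder's inequality, Lemma 3 thus applies with $b=B$, $N=n$, $U_r=Y_{ri}(\theta)\overline{Y_{rj}(\theta)}$ and $a_\mu\lesssim K^2\mu^{\alpha+1/2}/\sqrt B$. It bounds the left side of (ii) by a constant times
$$K^2B^{-1/2}\big(\sqrt q+q^{\alpha+3/2}n^{1/q-1/2}\big).$$
Finally, $n^{1/q-1/2}\le n^{-3/7}\le q^{-3}$ and $\kappa/2-1=\max\{1/2,\alpha-1/2\}$. $\square$

**Lemma 5.** *Let $I_{ij}(\theta)=Y_{1i}(\theta)Y_{1j}(-\theta)$. For $\theta,\theta'\in\Theta$,*
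$$\mathbb E\big[\mathbb E_0I_{ij}(\theta)\,\mathbb E_0I_{hl}(\theta')\big]=\mathbf 1\{\theta=\theta'\}F_{il}(\theta)F_{hj}(\theta)+O(K^4/B).$$

*Proof.* Drop the block index. The left side equals
$$\mathbb E[Y_i(\theta)Y_h(\theta')]\,\mathbb E[Y_j(-\theta)Y_l(-\theta')]+\mathbb E[Y_i(\theta)Y_l(-\theta')]\,\mathbb E[Y_h(\theta')Y_j(-\theta)]$$
plus the joint cumulant of the four factors. For $\lambda,\lambda'\in\Theta\cup(-\Theta)$,
$$\mathbb E[Y_i(\lambda)Y_j(\lambda')]=\frac1{2\pi B}\sum_{k\in\mathbb Z}\Gamma_{ij}(k)e^{-\iota k\lambda}\sum_{s:\,1\le s,\,s+k\le B}e^{-\iota s(\lambda+\lambda')}.$$
The inner sum, in which both $s$ and $s+k$ lie in $\{1,\dots,B\}$, is within $|k|$ of $B\,\mathbf 1\{\lambda+\lambda'=0\}$. By (4), the expectation is $\mathbf 1\{\lambda+\lambda'=0\}F_{ij}(\lambda)+O(K^2/B)$. This gives the main term with error $O(K^4/B)$.

For the cumulant, take coordinates of $X$ at times $t_1\le\dots\le t_4$, and let $g=t_{a+1}-t_a$ be the largest gap. If $g\ge1$, restart the later variables at $t_a$. They become independent of the earlier ones, so the cumulant becomes zero. By multilinearity, Hölder's inequality and (3), the original cumulant is $O(K^4\rho^g)$. This bound also holds for $g=0$. At most $24B(g+1)^3$ quadruples in $\{1,\dots,B\}^4$ have largest gap $g$. The cumulant of the four factors $Y$ is therefore $O(B^{-2}\cdot BK^4)$. $\square$

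### B. Probability Inequalities for High Dimensional Maxima

Here $V\sim N(0,\Sigma)$ is any centered Gaussian vector in $\mathbb R^d$, possibly degenerate. We assume $q\ge\max\{14,\log d\}$ and put $\omega(\eta)=\sup_x\mathbb P(x<m(V)\le x+\eta)$.

**Lemma 6.** *For $x,\eta>0$, we have $\mathbb P(x<m(V)\le x+\eta)\le6q\eta/x+e^{-q}$.*

*Proof.* Let $\sigma_u^2=\Sigma_{uu}$. The probability that some coordinate with $\sigma_u<x/(2\sqrt q)$ exceeds $x$ is at most $de^{-2q}\le e^{-q}$. At this cost we delete those coordinates. If any remain, they satisfy $h_u:=x/\sigma_u\le2\sqrt q$.

Let $J$ be the first index maximizing $(V_u-x)/\sigma_u$. If $x<m(V)\le x+\eta$, then $x<V_J\le x+\eta$. Regress each $V_v/\sigma_v$ on $V_u/\sigma_u$. The slopes are at most one and the residuals are independent of $V_u$, so $\mathbb P(J=u\mid V_u=z)$ is nondecreasing in $z$. Thus $\mathbb P(J=u\mid x<V_u\le x+\eta)\le\mathbb P(J=u\mid V_u>x)$, and
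$$\mathbb P(J=u,\ x<V_u\le x+\eta)\le\mathbb P(J=u)\,\frac{\eta}{\sigma_u}\,\frac{\varphi(h_u)}{1-\Phi(h_u)}\le\mathbb P(J=u)\,\frac\eta x\,h_u(1+h_u).$$
The last step uses the Mills ratio bound $\varphi(h)\le(1+h)(1-\Phi(h))$ for $h\ge0$. Sum over $u$, noting that $h_u(1+h_u)\le6q$. $\square$

**Lemma 7.** *Let $n\ge q^7$ and $M>0$. Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in $\mathbb R^d$ with $\|\xi_{1u}\|_\nu\le M\nu$ for all $u$ and $2\le\nu\le4q$. Put $S=n^{-1/2}\sum_r\xi_r$ and $\Delta=|\operatorname{Cov}\xi_1-\Sigma|_\infty$. Then*
$$\operatorname{dist}(S,V)\le C\{\omega(\eta_0)+e^{-q}\},\qquad\eta_0=M(q^3/n)^{1/4}+\sqrt{q\Delta}.$$

*Proof.* Take $V$ independent of the $\xi_r$, and set
$$S_t=\sqrt t\,S+\sqrt{1-t}\,V,\qquad\varrho=\sup_{0\le t\le1}\operatorname{dist}(S_t,V).$$
Let $\eta=A\eta_0$ and $\beta=q/\eta$, where $A$ is a large absolute integer chosen below.

*Smoothing.* The function $\psi(z)=\beta^{-1}\log\sum_ue^{\beta z_u}$ satisfies $m\le\psi\le m+\eta$. Its partial derivatives $w_u(z)=e^{\beta z_u}/\sum_ve^{\beta z_v}$ form a probability vector. Fix a smooth $g:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $x\in\mathbb R$ let $f=g((\psi-x)/\eta)$. Then
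$$\mathbf 1\{m\le x\}\le f\le\mathbf 1\{m\le x+2\eta\},\tag{8}$$
and all derivatives of $f$ vanish unless $x<m<x+2\eta$. Moreover,
$$\sum_{u,v}|\partial_{uv}f(z)|\le\frac{Cq}{\eta^2},\qquad\Big|\frac{d^4}{ds^4}f(z+sy)\Big|\le\frac{Cq^3}{\eta^4}\sum_uw_u(z+sy)\,y_u^4.\tag{9}$$
Both bounds follow from the chain rule. For the first, use $\partial_{uv}\psi=\beta(w_u\mathbf 1\{u=v\}-w_uw_v)$. For the second, the $k$th derivative of $\psi$ along $y$ is $\beta^{k-1}$ times the $k$th cumulant of the law with mass $w_u$ at $y_u$. For $k\le4$, that cumulant has modulus at most $C(\sum_uw_uy_u^4)^{k/4}$.

*Interpolation.* Let $\Psi(t)=\mathbb Ef(S_t)$. Fix $t\in(0,1)$ and put $\tau=\sqrt t$. Gaussian integration by parts gives
$$2\Psi'(t)=\tau^{-1}\mathbb E[S^\top\nabla f(S_t)]-\mathbb E\operatorname{tr}\big(\Sigma\nabla^2f(S_t)\big).$$
With independent copies $\xi_r'$, define
$$D_r=\frac{\xi_r'-\xi_r}{\sqrt n},\qquad f_r(s)=f(S_t+sD_r),\qquad\widehat\Sigma=\frac12\sum_rD_rD_r^\top.$$
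Exchanging $\xi_r$ and $\xi_r'$ turns $f_r(s)$ into $f_r(\tau-s)$. Hence $\mathbb Ef_r'(\tau)=-\mathbb Ef_r'(0)$ and $\mathbb Ef_r''(\tau)=\mathbb Ef_r''(0)$. The trapezoidal rule for $\int_0^\tau f_r''$ now gives
$$|2\,\mathbb Ef_r'(0)+\tau\,\mathbb Ef_r''(0)|\le\frac{\tau^3}{12}\,\mathbb E\sup_{[0,1]}|f_r^{(4)}|.$$
Since $\xi'_r$ is centered and independent of $S_t$, we have $\sum_r\mathbb Ef_r'(0)=-\mathbb E[S^\top\nabla f(S_t)]$. Also $\sum_rf_r''(0)=2\operatorname{tr}(\widehat\Sigma\nabla^2f(S_t))$. Therefore
$$2|\Psi'(t)|\le\mathbb E\big|\operatorname{tr}\big((\widehat\Sigma-\Sigma)\nabla^2f(S_t)\big)\big|+\sum_r\mathbb E\sup_{[0,1]}|f_r^{(4)}|.$$

Let $\mathcal A=\{x-\eta<m(S_t)\le x+3\eta\}$. If $\beta|D_r|_\infty\le1$, then for $s\in[0,1]$ we have $w_u(S_t+sD_r)\le e^2w_u(S_t)$, and $f_r^{(4)}(s)=0$ outside $\mathcal A$. Otherwise, (9) gives $|f_r^{(4)}|\le C(\beta|D_r|_\infty)^4\le C(\beta|D_r|_\infty)^q$. Consequently
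$$|\Psi'(t)|\le C\,\mathbb E[R\mathbf 1_{\mathcal A}]+Cn\,\mathbb E(\beta|D_1|_\infty)^q,\tag{10}$$
where
$$R=\frac q{\eta^2}|\widehat\Sigma-\Sigma|_\infty+\frac{q^3}{\eta^4}\max_u\sum_rD_{ru}^4.$$

*Moments.* A maximum of at most $d^2$ variables costs a factor $d^{2/q}\le e^2$ in $L^q$. We have $\mathbb E\widehat\Sigma=\operatorname{Cov}\xi_1$ and $q^3n^{1/q}\le\sqrt n$. So (7), applied after centering, gives
$$\big\||\widehat\Sigma-\Sigma|_\infty\big\|_q\le\Delta+\frac{CM^2}n\big(\sqrt{qn}+q^3n^{1/q}\big)\le\Delta+CM^2\sqrt{q/n},$$
$$\Big\|\max_u\sum_rD_{ru}^4\Big\|_q\le\frac{CM^4}{n^2}\big(n+\sqrt{qn}+q^5n^{1/q}\big)\le\frac{CM^4}n.$$
By the choice of $\eta$, it follows that $\|R\|_q\le C/A^2$. Hölder's inequality yields
$$\mathbb E[R\mathbf 1_{\mathcal A}]\le\|R\|_q\,\mathbb P(\mathcal A)^{1-1/q}\le CA^{-2}\big(\mathbb P(\mathcal A)+e^{-q}\big),$$
as one sees by separating the cases $\mathbb P(\mathcal A)\ge e^{-q}$ and $\mathbb P(\mathcal A)<e^{-q}$. Next,
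$$\big\|\beta|D_1|_\infty\big\|_q\le\frac{2eMq^2}{\eta\sqrt n}\le\frac{2e}A\,q^{5/4}n^{-1/4}\le\frac{2e}A\,n^{-1/14}.$$
Since $q\ge14$, we get $n\,\mathbb E(\beta|D_1|_\infty)^q\le e^{-q}$ for $A\ge2e^2$.

*Closing the bound.* The definition of $\varrho$ gives $\mathbb P(\mathcal A)\le4\omega(\eta)+2\varrho$. For $A$ large enough, (10) therefore becomes
$$|\Psi'(t)|\le\tfrac14\mathbb P(\mathcal A)+Ce^{-q}\le\omega(\eta)+\varrho/2+Ce^{-q}.$$
The same bound holds for $|\mathbb Ef(S_t)-\mathbb Ef(V)|$, uniformly in $t\in[0,1]$ and $x$. By (8),
$$\varrho\le3\omega(\eta)+\varrho/2+Ce^{-q}.$$
The lemma follows from $\omega(\eta)\le A\,\omega(\eta_0)$. $\square$
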